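# Robust Server Placement with Few Survivors: Asymptotically Tight Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Robust Server Placement (RSP) problem of Qu *et al.*, $S$ edge servers are deployed within a budget, any $k$ of them may fail, and the workload served in the worst case is to be maximized. The guarantees stated for RSP depend on the number of survivors $m=S-k$ through the term $1/m$. We show that this term can be improved by a factor of four, asymptotically, and by no more. For every fixed $m\ge3$, the ratio $4/(m+1)$ is NP-hard to achieve, even with ample capacities and server-dependent costs in $\{1,2\}$. This holds although a worst failure set can be found in polynomial time. Conversely, for every fixed $\eta>0$ and all sufficiently large $m$, a zero-error randomized algorithm achieves the ratio $(4-\eta)/m$ in expected polynomial time without exceeding the budget. Both results also hold when each access point may host at most one server. If the served workload is replaced by an arbitrary monotone submodular function, the threshold for fixed $m$ becomes $(2+o(1))/m$ as $m\to\infty$. With the one-server restriction, it becomes exactly $1/m$ for every fixed $m\ge 3$.

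**Index Terms**—Edge computing, server placement, robust submodular optimization, hardness of approximation, hypergraph containers.

## 1 Introduction

Edge servers are installed at access points (APs) close to their users, where hardware and links are less dependable than in a data center. A deployment should therefore be judged by what it can serve after failures. Qu *et al.* [1] formalized this as RSP. They stated approximation ratios of the form
$$c\cdot\max\Big\{1-\kappa,\ \frac1{S-k},\ \frac1{k+1}\Big\},$$
where $\kappa$ is the curvature of the objective and $c\le(1-e^{-2})/2$. When coverage is redundant ($\kappa=1$) and most servers may fail, the middle term determines the guarantee. This paper asks how far that term can be improved: *what is the best ratio as a function of the number of survivors $m=S-k$?*

The question presents two difficulties. First, for fixed $m$, every set of survivors can be enumerated, so hardness cannot come from the adversary's problem. A reduction needs coverage regions that overlap heavily in each of many forbidden groups, yet have a large union in every permitted group. Second, an algorithm must work for $S$ arbitrarily larger than $m$. It cannot take a union bound over failure sets. Nor can it repair the budget by withdrawing a small fraction of the servers, because withdrawing $m$ servers reduces the robust value to zero.

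For the lower bound, we construct the regions from a covering graph of large girth and connect copies of this gadget using hypergraph containers. For the algorithm, we control pairwise distances between regions by a linear program (LP), which we round at no extra cost. The results are the following.

- For every fixed $m\ge3$, achieving the ratio $4/(m+1)$ for RSP is NP-hard (Theorem 1). The instances use server-dependent costs and an unrestricted offloading graph.
- For every fixed $\eta>0$ and $m\ge m_0(\eta)$, the ratio $(4-\eta)/m$ is achievable in expected polynomial time (Theorem 2).
- We determine the corresponding thresholds for arbitrary monotone submodular objectives (Theorems 3 and 4). Unless P = NP, a deterministic polynomial-time method that uses only monotonicity and submodularity loses a further factor of two or four.

TABLE 1: Thresholds for fixed $m\ge3$. Each $o(1)$ tends to zero as $m\to\infty$.

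| Objective | Any number of servers per AP | At most one server per AP |
|---|---|---|
| Served workload | $(4+o(1))/m$ | $(4+o(1))/m$ |
| Monotone submodular | $(2+o(1))/m$ | $1/m$ |

Section 2 reviews earlier work, and Section 3 gives the model. Sections 4 and 5 contain the lower bound and the algorithm. Section 6 treats general objectives, and Section 7 concludes.

## 2 Related Works

**Algorithms for Robust Selection:** Under a cardinality constraint, Orlin *et al.* [2] obtained a constant ratio for $k=o(\sqrt S)$, and Bogunovic *et al.* [3] extended this to $k=o(S)$. For arbitrary $k$, it is noted in [2] that the best singletons give $1/m$. Tzoumas *et al.* [4] gave a guarantee of order $1/m$ under a matroid constraint. Rabban and Tokekar [5] studied the coverage case in which each robot selects one set from its own list. Qu *et al.* [1] combined such an assignment with a budget and a workload allocation LP.

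**Hardness of Approximation:** Robust selection inherits the $1-1/e$ barrier of maximum coverage [2], [6]. For coverage, the adversary's problem is minimum $m$-union, for which polynomial gaps are known under a planted-instance conjecture [7]. That problem is polynomially solvable for fixed $m$. Reductions from Label Cover through groups of mutually conflicting labels appear in min-max optimization [8]. Our Theorem 4 follows that pattern, and our server lists adapt the partition systems used for set cover [6].

**Combinatorial Tools:** We use the container theorem of Saxton and Thomason [9]. The relation between mod-2 homology covers and Hamming distance comes from [10], [11]. Our rounding combines bit-by-bit rounding [12], repeated halving by the local lemma [13], and the algorithm of Moser and Tardos [14]. Theorem 3 uses Hrushovski's predimension [15], truncated in the manner of Balcan and Harvey [16].

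To our knowledge, neither an NP-hardness gap growing with a fixed number of survivors nor the leading constants in Table 1 were previously known.

## 3 Model and Problem Statement

### 3.1 System Model

Let $\mathcal N$ be the set of APs and $\mathcal S$ the set of servers. Server $s$ has capacity $d_s$ and costs $c_{js}\ge0$ at AP $j$. A *placement* is a map $A:\mathcal S\to\mathcal N\cup\{\bot\}$, where $\bot$ means "not deployed" and costs nothing. We call the elements of $\mathcal N\cup\{\bot\}$ *locations*.

An AP $i$ with workload $w_i>0$ is a *client*. Given its bandwidth requirement $b_i$ and uplink $B_i^{up}$, put $\mu_i=w_i\min\{1,B_i^{up}/b_i\}$ and $\rho_i=b_i/w_i$, with $\mu_i=w_i$ if $b_i=0$. Write $\mu(T)=\sum_{i\in T}\mu_i$. AP $j$ has downlink $B_j$, and $q_{ij}\in\{0,1\}$ records whether $i$ may offload to $j$.

For $X\subseteq\mathcal S$, let $D_j$ be the total capacity of the servers of $X$ at $j$. The served workload $g_A(X)$ is the maximum of $\sum f_{ij}$ over flows $f_{ij}\ge0$ on the pairs with $q_{ij}=1$, subject to
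$$\sum_j f_{ij}\le\mu_i,\qquad \sum_i f_{ij}\le D_j,\qquad \sum_i\rho_if_{ij}\le B_j .$$
This is the allocation LP of [1] after substituting $f_{ij}=w_iy_{ij}$.

The function $g_A$ is monotone. It is also subadditive, since the flow into each AP can be split in proportion to the capacities there. We never assume that it is submodular.

### 3.2 Problem Statement

The robust value of a placement is
$$R(A)=\min_{X\subseteq\mathcal S,\ |X|=m}g_A(X).$$
Keeping the names in [1], problem **P1** maximizes $R(A)$ subject to total cost at most $C_0$. Problem **P3** additionally allows at most one server per AP. We denote the optimum by $\mathrm{OPT}$ and call $g_A(\{s\})$ the *singleton value* of $s$.

**Lemma 1.** *For P1 or P3, let $\tau$ be the maximum, over feasible placements, of the $(k+1)$-st largest singleton value. A placement $A_0$ attaining $\tau$ can be found in polynomial time, and $\tau\le R(A_0)\le\mathrm{OPT}\le m\tau$.*

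*Proof.* For each possible singleton value, use minimum-cost flow to place $k+1$ servers on pairs of at least that value, and test the budget. If every test fails, then $\tau=0$. Any $m$ servers include one of the best $k+1$, so $R(A_0)\ge\tau$. In any feasible placement, the $m$ smallest singleton values are at most $\tau$. Subadditivity gives $\mathrm{OPT}\le m\tau$. □

**Remark 1:** We use Lemma 1 as the baseline because the guarantees in Theorems 2 and 4 of [1] can fail when the budget binds. Take $S=2$, $k=1$, $C_0=2$, ample capacities, and two isolated APs with workloads $2,1$ and costs $2,1$. Both algorithms of [1] first commit to the best single pair. This exhausts the budget and gives robust value $0$. Placing both servers at the second AP gives $1$.

## 4 Problem Hardness

Fix $m\ge3$. We state two known results, build a gadget of constant size, and then give the reduction.

### 4.1 Preliminaries

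A *Label Cover* instance is a bipartite graph on $U\cup V$ without isolated vertices, with a map $\pi_{uv}:\Sigma\to\Lambda$ for each edge. Labels $a_u\in\Sigma$ and $a'_v\in\Lambda$ satisfy $uv$ if $\pi_{uv}(a_u)=a'_v$. We write $N(u)$ for the neighborhood of $u$.

**Fact 1** (PCP theorem and parallel repetition [17], in the bounded-degree form of [6]). *There are finite sets $\Sigma,\Lambda$ and an integer $d_0$, depending only on $m$, for which the following is NP-hard. Given an instance of maximum degree at most $d_0$, distinguish whether all edges can be satisfied (YES) or at most a $1/m$ fraction can be satisfied (NO).*

By adding unused labels, assume $|\Lambda|\ge m$. A NO instance has the following property.

$(\ast)$ *There are no labels $a_u$ and lists $L_v$ of size at most $m-1$ such that $\pi_{uv}(a_u)\in L_v$ for every edge.*

Otherwise, random labels from the lists would satisfy at least a $1/(m-1)$ fraction of the edges in expectation.

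**Fact 2** ([9, Theorem 1.2]). *Let $0<\delta<1$. Let $\mathcal H$ be an $m$-uniform hypergraph in which two edges share at most one vertex, and whose average degree $d$ is sufficiently large in terms of $m$ and $\delta$. There is a family of at most $2^{\beta|V(\mathcal H)|}$ vertex sets, called containers, with $\beta=d^{-1/(2m-1)}$, such that every set containing no edge lies in a container, and every container contains less than a $\delta$ fraction of the edges.*

### 4.2 Construction of the Gadget

Put $Q=d_0^{|\Sigma|+1}|\Sigma|$. The elements of $\mathcal P=\Lambda\times[Q]$ are *ports*, and the first coordinate of a port is its *color*. Let $\mathcal R$ be the family of sets of $m$ ports with distinct colors.

**Lemma 2.** *For every integer $K\ge2$ there are an integer $n$, a finite $m$-uniform hypergraph $\mathcal H$, whose vertices and edges we call sites and lines, and a finite set $T_z$ of equally weighted clients for each site $z$, with the following properties. Here $T(X)=\bigcup_{z\in X}T_z$.*

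1. *Each port consists of $n$ sites, and the ports partition the sites. Each line has a type in $\mathcal R$ and contains one site from each port of its type. There are $Kn$ lines of each type, with exactly $K$ through each site of its ports.*
2. *The incidence graph of sites and lines has girth greater than $10m^2$.*
3. *Every line $\ell$ satisfies $\mu(T(\ell))=2(1-2^{-m})$.*
4. *If $1\le|X|\le m$ and no two sites of $X$ share a line, then*
$$\mu(T(X))\ge(1-m4^{-m})\,\frac{|X|+1}{2}.$$

*Proof.* *Covering graphs.* Let $G$ be a finite connected graph with a root $o$. Regard edge sets and vertex sets as vectors over $\mathbb F_2$, and let $\partial z$ be the set of odd-degree vertices of an edge set $z$. The vertices of $\widehat G$ are the edge sets $z$ with $\partial z=o+w$ for some vertex $w$. Write $\mathrm{pr}(z)=w$, and join $z$ to $z+e$ for every edge $e$ at $w$.

The map $\mathrm{pr}$ is a bijection on each neighborhood. Its fibers are cosets of the cycle space, so they have equal size. The graph $\widehat G$ is connected, because closed walks at $o$ generate the cycle space. A cycle in $\widehat G$ projects to a closed non-backtracking walk that uses each edge an even number of times. The girth of $\widehat G$ is therefore at least twice that of $G$.

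Start with the incidence graph between $\mathcal P$ and $K$ copies of every member of $\mathcal R$. It is connected because $|\Lambda|\ge m$. Repeat the covering operation until the graph $G$ has girth greater than $10m^2$. Take $\widehat G$ as the incidence graph of $\mathcal H$, with the sites lying above the ports. Properties 1 and 2 follow.

*Clients.* Let $\mathcal L$ be the line side of $G$. For a site $z$ and $\ell\in\mathcal L$, let the *block* $z[\ell]\in\mathbb F_2^m$ be the restriction of $z$ to the edges at $\ell$. The clients are all functions $\omega:\mathcal L\times\mathbb F_2^m\to\{0,1\}$, and
$$T_z=\{\omega:\ \omega(\ell,z[\ell])=1\text{ for all }\ell\in\mathcal L\}.$$
Choose their common weight so that $\mu(T_z)=1$. If $z,z'$ differ in $h$ blocks, then $\mu(T_z\cap T_{z'})=2^{-h}$. The $m$ sites of a line above $\ell$ have distinct blocks at $\ell$ and agree elsewhere. This gives Property 3.

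*Near sites.* Put $r=2m+1$, and call two distinct sites $z,z'$ *near* if they differ in fewer than $r$ blocks. In that case $z+z'$ touches fewer than $r$ vertices of $\mathcal L$, so it is a forest by the girth bound. It is nonempty and has at most two vertices of odd degree. Hence it is a path from $\mathrm{pr}(z)$ to $\mathrm{pr}(z')$, of length less than $2r$. This path lifts to a path from $z$ to $z'$.

*Expansion.* Let $X$ be as in Property 4. We claim that for some $z\in X$, a subset of $T_z$ of weight at least $1/2$ avoids $T_{z'}$ for every $z'\in X$ near $z$.

Take $z_0\in X$, and let $X_0$ be its component in the nearness graph on $X$. The claim is immediate if $X_0=\{z_0\}$. Otherwise, all lifted paths between near members of $X_0$ lie within distance $2rm$ of $z_0$. This ball induces a tree, since $4rm+1\le10m^2$. Root the tree at $z_0$ and choose a deepest $z\in X_0$. Let its parent line lie above $\ell\in\mathcal L$, and let $y$ be its grandparent.

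Consider the lifted path from $z$ to a near $z'\in X$. Since $z'$ is no deeper than $z$, the first step goes up to the parent line. If the second step went down, the path would have to end there, and $z,z'$ would share a line. So the second step goes to $y$. The projected path visits $\ell$ only once, and therefore
$$z'[\ell]=y[\ell]\ne z[\ell].$$
The set $\{\omega\in T_z:\omega(\ell,y[\ell])=0\}$ proves the claim.

Each other site of $X$ covers weight at most $2^{-r}$ in $T_z$. Removing $z$ from $X$ thus decreases $\mu(T(X))$ by at least $1/2-m2^{-r}=(1-m4^{-m})/2$. Property 4 follows by induction, as a single site covers weight $1$. □

Now set $\delta=1/(2|\mathcal R|)$. Fix $K$ so large that Fact 2 applies at every average degree at least $K$, and
$$K^{-1/(2m-1)}|\mathcal P||\Sigma|\le(4m)^{-|\Sigma|-1}. \tag{1}$$
Fix the resulting gadget $\mathcal H$ and its containers. A port is *full* in a container $C$ if fewer than $n/(2m)$ of its sites lie outside $C$.

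**Lemma 3.** *The full ports of a container have at most $m-1$ colors.*

*Proof.* Otherwise, all ports of some type are full. Fewer than $m\cdot K\cdot n/(2m)=Kn/2$ lines of that type have a site outside the container. The container then contains more than $Kn/2=\delta|\mathcal R|Kn$ lines, contrary to Fact 2. □

**Lemma 4.** *For every tuple of ports $(P_a)_{a\in\Sigma}$, there are bijections $\sigma_a:[n]\to P_a$ with the following property. If $(C_a)_{a\in\Sigma}$ are containers and no $P_a$ is full in $C_a$, then some $\nu\in[n]$ satisfies $\sigma_a(\nu)\notin C_a$ for all $a$.*

*Proof.* Choose the bijections independently and uniformly. Fix such a tuple of containers, and reveal the values at $\nu=1,\dots,\lceil n/(4m)\rceil$ in order. Before each step, at least $n/(4m)$ sites of each $P_a\setminus C_a$ are unused. The step therefore succeeds with conditional probability at least $(4m)^{-|\Sigma|}$.

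All steps fail with probability at most $\exp(-x)$, where $x=n(4m)^{-|\Sigma|-1}$. By (1), there are at most $2^x$ tuples of containers. Since $2^x\exp(-x)<1$, suitable bijections exist. □

All these objects depend only on $m$, so they can be built into the reduction.

### 4.3 The Reduction

We will give each server a list of allowed APs. The budget enforces these lists.

**Lemma 5.** *Take $2m$ disjoint copies of an instance with lists. Give allowed pairs cost $1$ and all other pairs cost $2$, and let $C_0$ be the total number of servers. Placing every server on its list respects the budget. Conversely, every placement within the budget either has $R(A)=0$ or places all servers of some copy on their lists.*

*Proof.* The first statement is clear. If $m$ servers are undeployed, then $R(A)=0$. Otherwise, at most $m-1$ are undeployed, and the budget allows at most as many to be off their lists. These servers meet at most $2m-2$ copies. □

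**Theorem 1.** *For every fixed $m\ge3$, it is NP-hard to achieve the ratio $4/(m+1)$ for P1 or P3 with $k=S-m$. This holds even if all $c_{js}\in\{1,2\}$ and the computing and bandwidth constraints are redundant.*

*Proof.* Given a Label Cover instance, take a copy $\mathcal H_v$ of the gadget, with its own clients, for each $v\in V$. Sites and clients become APs. Sites have no workload, and client $i$ has $w_i=b_i=\mu_i$. Set $q_{ij}=1$ exactly when $i=j$ or $j$ is a site with $i\in T_j$. Set all capacities and bandwidths to the total workload. Servers on a set $Z$ of sites then serve exactly $\mu(T(Z))$.

For each $u\in U$ and each map $\psi:\Sigma\to N(u)$, do the following.

- For each $a\in\Sigma$, reserve a fresh port $P_a$ of color $\pi_{u,\psi(a)}(a)$ in $\mathcal H_{\psi(a)}$. No gadget receives more than $Q$ reservations, so such a port exists.
- Take the bijections of Lemma 4 for these ports. For each $\nu\in[n]$, create a server $(u,\psi,\nu)$ with list $\{\sigma_a(\nu):a\in\Sigma\}$.

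Finally, apply Lemma 5. The construction takes polynomial time.

*YES instances.* Given a satisfying labeling, place $(u,\psi,\nu)$ at $\sigma_{a_u}(\nu)$ in every copy. No site receives two servers. All occupied sites of $\mathcal H_v$ have color $a'_v$, so no two share a line. Summing Property 4 over the gadgets met by any $m$ survivors gives
$$\mathrm{OPT}\ge(1-m4^{-m})\,\frac{m+1}{2}. \tag{2}$$

*NO instances.* Consider a copy in which all servers are on their lists. We show that all sites of some line are occupied. Suppose not. Then the occupied sites of each $\mathcal H_v$ lie in a container $C_v$. Let $L_v$ be the set of colors of its full ports. By Lemma 3, $|L_v|\le m-1$.

By $(\ast)$, there is a vertex $u$ such that every $a\in\Sigma$ has a neighbor $\psi(a)\in N(u)$ with $\pi_{u,\psi(a)}(a)\notin L_{\psi(a)}$. Thus no port reserved for $(u,\psi)$ is full in the container of its gadget. By Lemma 4, the entire list of some server $(u,\psi,\nu)$ lies outside the containers. This is impossible, since that server occupies a site on its list.

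Choose one survivor at each site of an occupied line. Property 3 and Lemma 5 give
$$\mathrm{OPT}\le2(1-2^{-m}). \tag{3}$$

On a YES instance, an algorithm of ratio $4/(m+1)$ returns value at least $2(1-m4^{-m})$ by (2). This exceeds the bound in (3), since $m<2^m$. For fixed $m$, we can compute $R(A)$ in polynomial time, and so distinguish the two cases. □

**Remark 2:** Omitting Lemma 5 gives the same hardness for the problem of [5], namely unweighted coverage with one set chosen from each list and no budget. All our lower bounds also apply to zero-error algorithms running in expected polynomial time, unless NP = ZPP.

## 5 Solution

We now match the constant $4$. Fix $\varepsilon\le1/10$ with $1/\varepsilon$ a positive integer, and put $t=1+8/\varepsilon$.

### 5.1 Algorithm

#### 5.1.1 Key Idea

Suppose $\mathrm{OPT}\approx m$. Any $m$ regions of an optimal placement then have average distance at least about $1$ from any small set of centers. We express this by linear constraints and preserve it during rounding. The counting argument behind Plotkin's bound then shows that regions at average pairwise distance $1$ have a union of weight at least $4$.

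#### 5.1.2 Description of Steps

Given a guess $\lambda$ of $\mathrm{OPT}/m$, measure workload in units of $\lambda$: divide $\mu_i$ and $d_s$ by $\lambda$, and multiply $\rho_i$ by $\lambda$. A server is *tiny* if $d_s<\varepsilon$. Let $h_j$ be the workload that AP $j$ alone could serve with unlimited computing capacity, and define
$$T_j=\{i:\ q_{ij}=1,\ \varepsilon\rho_i\le B_j\},\qquad T_\bot=\emptyset .$$
The downlink admits at most $\varepsilon$ units of flow into $j$ from outside $T_j$. Hence
$$g_A(X)\le\mu\Big(\bigcup_{s\in X}T_{A(s)}\Big)+\varepsilon|X|,\qquad h_j\le\mu(T_j)+\varepsilon. \tag{4}$$

An AP $j$ is *narrow* if $\mu(T_j)<4$, and its *class* is then $\lfloor\mu(T_j)/\varepsilon\rfloor$. There are at most $4/\varepsilon$ classes. The set of *centers* is $J=\{\bot\}\cup\{j:h_j<5\}$, which contains every narrow AP. Define a symmetric function on locations by
$$\mathrm{dist}(j,e)=\begin{cases}0&j=e,\\ \mu(T_j\triangle T_e)/2&j,e\text{ narrow and of the same class},\\ 4&\text{otherwise.}\end{cases}$$
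Put $\mathrm{dist}(j,Y)=\min_{e\in Y}\mathrm{dist}(j,e)$ and $x^+=\max\{x,0\}$.

For $\theta\in[0,4]$, the system $\mathrm{LP}(\lambda,\theta)$ has variables $x_{js}\ge0$ for all locations and servers, with *loads* $z_j=\sum_sx_{js}$. It requires $\sum_jx_{js}=1$ for every server, $x_{\bot s}=1$ for tiny servers, and total cost at most $C_0$. For P3, it also requires $z_j\le1$ for every AP. Finally, for every $Y\subseteq J$ with $1\le|Y|\le t$, it requires
$$\sum_{j:\,\mathrm{dist}(j,Y)<\theta}z_j\le m, \tag{5}$$
$$\sum_jz_j\big(\theta-\mathrm{dist}(j,Y)\big)^+\le(\theta-1+4\varepsilon)m. \tag{6}$$
Its size is polynomial for fixed $\varepsilon$.

**Algorithm 1: Placement by Distance Constraints**

1. Compute $A_0$ and $\tau$ by Lemma 1. If $\tau=0$, return $A_0$.
2. Test $\mathrm{LP}(\lambda,\theta)$ for each $\lambda=(1+\varepsilon)^i\tau/m$ with integer $0\le i\le\log_{1+\varepsilon}m$, and each $\theta$ that equals $4$ or a value of dist.
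3. If no system is feasible, return $A_0$. Otherwise, take a feasible system with the largest $\lambda$.
4. If $\tau\ge4(1-5\varepsilon)\lambda$, return $A_0$. Otherwise, round its solution by Lemma 7 and return the result.

### 5.2 Performance Analysis

Put $M_l=2^{l+1}m$ and
$$\Delta=1+\sum_{l\ge1}2^{-l}\sqrt{2M_l\ln(24M_l^2)}=O\big(\sqrt{m\log m}\big).$$
Throughout this subsection, $m$ is large enough that
$$18t+4t\Delta+64/\varepsilon^2\le\varepsilon m. \tag{7}$$
The proofs of Lemmas 6–8 use units of $\lambda$.

**Lemma 6.** *If $m\lambda\le\mathrm{OPT}$ and $\tau<4\lambda$, then $\mathrm{LP}(\lambda,\theta)$ is feasible for one of the tested values of $\theta$.*

*Proof.* Withdraw the tiny servers from an optimal placement, obtaining $A$. Subadditivity gives $R(A)\ge(1-\varepsilon)m$. Since $\tau<4$, at least $m$ servers have singleton value less than $4$.

Let $Y\subseteq J$ be nonempty. Suppose every server of $X$ at distance $4$ from $Y$ has singleton value less than $4$. We claim that
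$$g_A(X)\le9|Y|+\sum_{s\in X}\big(\mathrm{dist}(A(s),Y)+2\varepsilon\big). \tag{8}$$
The servers located in $Y$ together serve at most $5|Y|$. Those at distance $4$ serve less than $4$ each. Every remaining server is at a narrow AP $j$ of the same class as its nearest center $e\in Y$, so
$$\mu(T_j\setminus T_e)\le\mathrm{dist}(j,e)+\varepsilon/2.$$
The narrow centers in $Y$ cover weight at most $4|Y|$. Applying (4) to the remaining servers, and then subadditivity, proves (8).

Let $\theta$ be the least number in $[0,4)$ such that at least $m$ servers lie within distance $\theta$ of some $Y_0\subseteq J$ with $1\le|Y_0|\le t$. If there is no such number, put $\theta=4$ and $Y_0=\emptyset$.

Fix $Y$ as in the LP, and let $X$ consist of the servers at distance less than $\theta$ from $Y$. The choice of $\theta$ gives $|X|<m$, which proves (5). Extend $X$ to $m$ servers. If $\theta<4$, add servers within distance $\theta$ of $Y_0$. If $\theta=4$, add servers of singleton value less than $4$. Applying (8) with centers $Y\cup Y_0$ gives
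$$(1-\varepsilon)m\le18t+\theta m-\sum_{s\in X}\big(\theta-\mathrm{dist}(A(s),Y)\big)+2\varepsilon m.$$
Together with (7), this proves (6). Thus $A$ is a feasible solution. □

For $e\in J$, define two vectors indexed by locations, with entries in $[0,1]$:
$$I_e(j)=\mathbb 1[\mathrm{dist}(j,e)<\theta],\qquad W_e(j)=\tfrac14\big(\theta-\mathrm{dist}(j,e)\big)^+ .$$

**Lemma 7.** *A solution of $\mathrm{LP}(\lambda,\theta)$ with loads $z$ can be rounded, in expected polynomial time, to a feasible placement within its support whose loads $\hat z$ satisfy*

- *$|\hat z_j-z_j|\le1$ for every location $j$, and*
- *$W_e\cdot\hat z\le W_e\cdot z+\Delta$ for every $e\in J$ with $\hat z_e>0$.*

*Proof.* Choose the least $L\ge1$ such that $2^L$ is at least the number of locations. By integrality of minimum-cost flow, we can make every $x_{js}$ a multiple of $2^{-L}$ while rounding each load up or down to such a multiple. This can be done while preserving the server sums and enlarging neither the support nor the cost. Each inner product with $I_e$ or $W_e$ changes by at most $1$.

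We remove one binary digit at each of the stages $l=L,\dots,1$. Call a center *active* if its current load is positive. We maintain the invariant that the current loads have inner product at most $2m$ with $I_e$ for every active $e$. Initially this follows from (5).

At stage $l$, consider the bipartite graph of pairs $(j,s)$ for which $2^lx_{js}$ is odd. Every server has even degree. Decompose the graph into cycles and paths, so that each location of odd degree is the end of exactly one path and there are no other ends. On each piece, add $+2^{-l}$ and $-2^{-l}$ alternately. There are two ways to do so, which we call its *sign*.

For any signs, the entries become nonnegative multiples of $2^{-l+1}$ and the server sums are unchanged. Loads change only at the two ends of each path, by $2^{-l}$ in opposite directions. These loads were odd multiples of $2^{-l}$, so any constraint $z_j\le1$ is preserved. Zero entries remain zero.

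Choose the signs of the paths independently and uniformly, and write $M=M_l$. For each active $e$, define two bad events: the inner product with $I_e$, respectively $W_e$, changes in absolute value by more than
$$2^{-l}\sqrt{2M\ln(24M^2)}.$$
Positive loads are at least $2^{-l}$. By the invariant, at most $M$ paths have an end at distance less than $\theta$ from $e$. Each changes either inner product by at most $2^{-l}$. Hoeffding's inequality bounds the probability of each bad event by $1/(12M^2)$.

An end at distance less than $\theta$ from a center is itself an active center. By symmetry and the invariant, it is at distance less than $\theta$ from at most $M$ active centers. Each bad event therefore shares variables with at most $4M^2$ events, counting itself.

The algorithm of [14] avoids all bad events in expected polynomial time whenever each has probability at most $1/(3\Gamma)$ and shares variables with at most $\Gamma$ events, counting itself. We apply it with $\Gamma=4M^2$ and give the cycles arbitrary signs. If the total cost would increase, we reverse every sign. This negates all changes, so the bad events are still avoided and the cost does not increase.

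A center that is active at some stage was active at all earlier stages. Its inner products have therefore changed by at most $\Delta$ in total. Since $\Delta\le m$ by (7), the invariant is maintained and the second assertion follows. Each load changes by at most $2^{-L}+\sum_{l=1}^L2^{-l}=1$. □

**Lemma 8.** *The placement $A$ given by Lemma 7 satisfies $R(A)\ge4(1-5\varepsilon)\lambda$.*

*Proof.* Let $|X|=m$ and $\gamma=g_A(X)$. We may assume $\gamma<4$.

*Exceptional APs.* Consider the APs hosting a server of $X$. Take a maximum flow in which each such AP $j$ receives at most $\varepsilon$ units, all from $T_j$, and each client $i$ sends at most $\mu_i$. No deployed server is tiny, and the definition of $T_j$ ensures that the downlinks suffice. The flow is thus a valid allocation, of value at most $\gamma$.

Call an AP *saturated* if it receives exactly $\varepsilon$. There are fewer than $4/\varepsilon$ such APs. If a hosting AP $j$ is unsaturated, then every client in $T_j$ is exhausted, by maximality. Hence the sets $T_j$ of the unsaturated hosting APs have a union of weight at most $\gamma$. In particular, these APs are narrow.

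It follows that every hosting AP outside $J$ is saturated. Scaling the flow that defines $h_j$ shows that $\min\{h_j,D_j\}\le\gamma$. Such an AP therefore has $D_j<4$ and hosts fewer than $4/\varepsilon$ servers of $X$. In total, fewer than $16/\varepsilon^2$ servers of $X$ lie outside $J$.

*Choosing centers.* Let $E$ consist of $\bot$ and the saturated APs in $J$. Partition the servers of $X$ at unsaturated APs into nonempty sets $X_c$ by class. If client $i$ lies in $T_{A(s)}$ for exactly $n_i$ servers $s\in X_c$, then
$$\sum_{s,s'\in X_c}\mathrm{dist}(A(s),A(s'))=\sum_i\mu_i\,n_i(|X_c|-n_i)\le\frac\gamma4|X_c|^2.$$
So some AP $e_c$ hosting a server of $X_c$ satisfies
$$\sum_{s\in X_c}\mathrm{dist}(A(s),e_c)\le\frac\gamma4|X_c|. \tag{9}$$
Let $Y$ consist of $E$ and all the $e_c$. Then $|Y|\le t$.

*Applying the LP constraint.* Define $u(j)=\theta$ for $j\in E$, and $u(j)=4\sum_cW_{e_c}(j)$ otherwise. At any location, at most one $W_{e_c}$ is nonzero. Thus $0\le u(j)\le(\theta-\mathrm{dist}(j,Y))^+$. Moreover, $u-4\sum_cW_{e_c}$ is supported on $E$ and has entries in $[0,4]$. Lemma 7 and (6) give
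$$u\cdot\hat z\le u\cdot z+4t\Delta\le(\theta-1+4\varepsilon)m+4t\Delta .$$
On the other hand, (9) gives
$$u\cdot\hat z\ge\sum_{s\in X}u(A(s))\ge\theta\Big(m-\frac{16}{\varepsilon^2}\Big)-\frac{\gamma m}{4}.$$
Combining these inequalities with $\theta\le4$ and (7) yields $\gamma/4\ge1-5\varepsilon$. □

**Theorem 2.** *For every fixed $\eta>0$ there is an $m_0(\eta)$ such that, on instances of P1 or P3 with $m\ge m_0(\eta)$, Algorithm 1 with a suitable $\varepsilon$ runs in expected polynomial time and always returns a feasible placement with*
$$R(A)\ge\frac{4-\eta}{m}\,\mathrm{OPT}.$$
*Here $m$ may be part of the input.*

*Proof.* The case $\tau=0$ is trivial. Otherwise, by Lemma 1, some tested $\lambda$ satisfies $\mathrm{OPT}/(1+\varepsilon)\le m\lambda\le\mathrm{OPT}$. Either $\tau\ge4\lambda$, or Lemma 6 gives a feasible system for this $\lambda$. In both cases, Lemmas 1 and 8 show that the output has value at least
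$$4(1-5\varepsilon)\lambda\ge\frac{4(1-6\varepsilon)}{m}\,\mathrm{OPT}.$$
Take $\varepsilon\le\eta/24$, and choose $m_0$ so that (7) holds for all $m\ge m_0$. □

## 6 Extension to Arbitrary Submodular Objectives

The algorithms of [1] access the objective only as a set function on AP–server pairs. We now determine the limits of that approach. Let $F$ be any monotone submodular function on these pairs, with $F(\emptyset)=0$, and redefine
$$g_A(X)=F\big(\{(A(s),s):s\in X,\ A(s)\ne\bot\}\big).$$
Lemmas 1 and 5 remain valid. The hard functions below can be evaluated in polynomial time.

### 6.1 Constraints of Problem P1

**Theorem 3.** *Consider arbitrary monotone submodular objectives under the constraints of P1.*

*(a) For every fixed $m\ge3$, any ratio greater than $2/m$ is NP-hard to achieve.*

*(b) For every fixed $\eta>0$ and all sufficiently large $m$, a zero-error algorithm with a value oracle achieves $(2-\eta)/m$ in expected polynomial time.*

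*Proof.* (a) For a set $Y$ of sites of $\mathcal H$, put
$$\varphi(Y)=|Y|-\sum_{\text{lines }\ell}(|Y\cap\ell|-2)^+ .$$
This function is submodular, since each subtracted term is convex in $|Y\cap\ell|$.

Suppose $|Y|\le2m^2$. By the girth bound, the incidence graph on $Y$ and the lines meeting $Y$ at least three times is a forest. If it has $b$ lines and $c$ components, then it has $|Y|+b-c$ edges. Consequently,
$$\varphi(Y)=b+c,\qquad |Y|\le c+(m-1)b\le m\varphi(Y). \tag{10}$$

Define
$$f(Z)=\min\big(\{m\}\cup\{\varphi(Y):Z\subseteq Y,\ |Y|\le2m^2\}\big).$$
This function is monotone, and $f(\emptyset)=0$. To check submodularity, take $Z,Z'$. If either has value $m$, use monotonicity and $f\le m$. Otherwise, their minimizers $Y,Y'$ have size less than $m^2$ by (10). Both $Y\cup Y'$ and $Y\cap Y'$ are then admissible, and submodularity of $\varphi$ applies.

Every line has value at most $2$. Now suppose $|Z|\le m$ and no two sites of $Z$ share a line. In the forest of any admissible $Y\supseteq Z$, each site of $Z$ is isolated or lies on a line containing no other site of $Z$. Hence $b+c\ge|Z|$, and $f(Z)\ge|Z|$.

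Use the reduction of Theorem 1, with $F$ equal to the sum, over gadgets, of $f$ on the occupied sites. This function is monotone submodular. The same argument gives $\mathrm{OPT}\ge m$ on YES instances and $\mathrm{OPT}\le2$ on NO instances.

(b) Modify Section 5 as follows. The locations are $\bot$ and the pairs $(j,s)$, and server $s$ may use only $\bot$ and its own pairs. No server is tiny. In units of $\lambda$, a pair $e$ is narrow if $F(e)<4$, and its class is $\lfloor F(e)/\varepsilon\rfloor$. The centers are $\bot$ and the narrow pairs. For narrow pairs of the same class, use
$$\mathrm{dist}(e,e')=F(\{e,e'\})-\tfrac12\big(F(e)+F(e')\big)\in[0,4).$$
The marginal value of $e$ given $e'$ is at most $\mathrm{dist}(e,e')+\varepsilon/2$. Submodularity therefore gives (8), and the remaining arguments of Lemmas 6 and 7 apply unchanged.

In Lemma 8, the assumption $\gamma<4$ now makes every deployed pair of $X$ narrow. Take $E=\{\bot\}$ and partition these pairs by class. Subadditivity gives
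$$\mathrm{dist}(e,e')\le\tfrac12F(\{e,e'\})\le\gamma/2$$
for any two of them in one class. Thus (9) holds with $\gamma/2$ in place of $\gamma/4$, and the same calculation yields $R(A)\ge2(1-5\varepsilon)\lambda$. Use this value in Step 4 of Algorithm 1 and conclude as in Theorem 2. □

### 6.2 Constraints of Problem P3

**Theorem 4.** *For arbitrary monotone submodular objectives under the constraints of P3, the ratio $1/m$ is achievable in polynomial time with a value oracle. For every fixed $m\ge3$, any greater ratio is NP-hard to achieve.*

*Proof.* Lemma 1 gives the algorithm. For hardness, start from Fact 1. A *conflict* consists of a vertex $v\in V$ and $m$ pairs $(u_i,a_i)$, where the $u_i$ are distinct neighbors of $v$ and the labels $\pi_{u_iv}(a_i)$ are distinct. There are polynomially many conflicts.

Suppose $(u,a)$ belongs to the conflicts $\chi_1,\dots,\chi_r$. Create a chain of new APs $j_0,\dots,j_r$ and new servers $s_1,\dots,s_r$. Give $s_i$ the list $\{j_{i-1},j_i\}$, and tag the pair $(j_i,s_i)$ with $\chi_i$. For each $u$, add a selector server whose list consists of the APs $j_0$ of its $|\Sigma|$ chains. Every other allowed pair receives its own unique tag.

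Apply Lemma 5, using separate tags in each copy. Let $F$ count distinct tags, with forbidden pairs untagged. This function is monotone submodular.

On a YES instance, send the selector of $u$ to the chain of $(u,a_u)$. Place $s_i$ at $j_i$ on the selected chains and at $j_{i-1}$ on all others. This placement is feasible for P3. Every conflict contains at most one selected pair, so all used tags are distinct and the robust value is $m$.

On a NO instance, consider a copy in which all lists are respected. The selectors define labels $a_u$. On each selected chain, the one-server restriction forces $s_1$ to $j_1$, then $s_2$ to $j_2$, and so on. By $(\ast)$, the neighbors of some $v$ project to at least $m$ distinct labels. All pairs of some conflict are therefore selected, and $m$ servers carry the same tag. Hence $\mathrm{OPT}\le1$. □

## 7 Conclusion

We have shown that the approximation threshold of RSP with a fixed number $m$ of survivors is $(4+o(1))/m$, with or without the restriction to one server per AP. For arbitrary monotone submodular objectives, the corresponding thresholds are $1/m$ with that restriction and $(2+o(1))/m$ without it.

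These are worst-case results. The gadget and the constant $m_0(\eta)$ are very large, and we make no claim of practical efficiency. Our lower bounds rely on server-dependent costs and do not cover geometric offloading graphs. The thresholds under uniform costs, and the exact threshold of RSP for each small $m$, remain open.
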